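# Asymptotically Minimal Template Machines for Stable Spectra that Do Not Enclose the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template machine forecasts a signal by fitting its past with stored trajectories. De Persis and Tesi proved that the forecast is exact when a rich library contains the visible eigenvalues of a diagonalizable scalar-output target and the past window is long enough. They asked how many templates are needed to reach a prescribed error when exactness is impossible. We answer this question for real systems with $p$ outputs and order at most $\nu$, whose eigenvalues lie in a compact subset of the open unit disc that neither contains nor surrounds the origin. The data are noise-free, and the error is relative to the norm of the whole future. As the tolerance $\epsilon$ tends to zero, uniformly in $\nu\ge2$, the least number of templates is $p\,\Phi(\nu,\log\frac1\epsilon)$ and the shortest window of a linear machine is $\Psi(\nu,\log\frac1\epsilon)$, both up to $o(\nu+\log\frac1\epsilon)$. Here $\Phi$ and $\Psi$ are the values of two extremal problems for subharmonic functions. One ordinary least-squares machine with synthetic templates attains both values. Neither diagonalizability nor separation of the eigenvalues is assumed.

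## I. Introduction

**Prediction from templates.** Recorded trajectories of a linear system can take the place of its model [2], [3]. De Persis and Tesi [1] pool trajectories of several systems into a library and use it to predict systems that contributed no data. Their main generalization result gives exact prediction for diagonalizable scalar-output systems whose visible eigenvalues occur in the library [1, Theorem 5 and Proposition 2]. Over long horizons this inclusion is also necessary [1, Proposition 3].

**From spectral inclusion to library design.** A finite library has finitely many eigenvalues, so inclusion fails as soon as the target's eigenvalues range over a continuum. The mismatch estimate [1, Proposition 1] still applies, but it involves the norm of a continuation map and does not say which errors are attainable. The conclusions of [1] therefore pose the problem of designing libraries with a prescribed error. We determine the two resources that such a design consumes: the number of templates and the length of the observed window.

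**Earlier work.** For targets of fixed order, the exponential rates are classical. The dimension needed for approximation is governed by a condenser capacity [4], [5], and width results of this kind guide pole selection in identification [6]. The memory needed for prediction is governed by a Green function, as in Bernstein–Walsh theory [7] and in the prediction of stationary sequences [8]. Related polynomial filters are used for online prediction in [9], [10]. Zhang [11] obtains order-dependent growth bounds for Fourier sums without separation, but does not study the size of a fixed predictor.

When the order grows, nearly equal eigenvalues produce large cancellations, and estimates made one mode at a time lose the leading term. The closest two-parameter results we know concern linear spaces of functions: widths of polynomial balls [12], and spaces of holomorphic sections, where subharmonic envelopes describe the asymptotics [13], [14]. Our targets form a union of subspaces. To our knowledge, the joint dependence on order and accuracy found here is new for both resources.

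**Main contributions.** All results concern noise-free linear targets whose spectrum lies in a compact subset of the open unit disc that neither contains nor surrounds the origin.

**(i) Prediction with a given library.** For a library of stable prototypes, a weighted least-squares fit has error at most $1+c^{\nu+n}\vartheta^r$ times the distance of the future from the library (Proposition 1). Here $n$ is the order of the library's recurrence, $r\ge n$ is the window, and $\vartheta<1$. Exact prediction is the case of zero distance.

**(ii) Optimal size and window.** Theorem 1 determines the least number of templates and the shortest window of a least-squares machine as $\epsilon\to0$. The remainder is $o(\nu+\log\frac1\epsilon)$, uniformly in $\nu\ge2$, and the two minima are attained together.

**(iii) Limits for other machines.** The lower bound on the number of templates holds for every fitting rule. The lower bound on the window holds for every linear one. For growing order, both rest on an inequality that transfers accuracy from systems of order $\nu$ to rational functions of any degree with controlled growth (Lemma 5). Its proof adapts Dyn'kin's idea of pseudoanalytic extension [15].

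## II. Library design problem

### A. Framework and problem definition

Let $\mathbb D$ be the open unit disc, $\mathbb T$ its boundary and $\widehat{\mathbb C}$ the Riemann sphere.

**Assumption 1.** The set $K\subset\mathbb D$ is nonempty, compact and closed under conjugation. The component $\Omega$ of $\widehat{\mathbb C}\setminus K$ that contains $\infty$ also contains $0$.

This assumption is in force throughout. It holds, for example, for any symmetric compact subset of $\mathbb D\setminus(-1,0]$, and for any finite symmetric subset of $\mathbb D\setminus\{0\}$. Put $\rho=\max_K|\lambda|$ and $\kappa=(1+\rho)/(1-\rho)$.

Fix $p\ge1$. Let $\mathcal F_\nu$ consist of all trajectories
$$y_t=CA^tx\in\mathbb R^p,\qquad t\in\mathbb Z,$$
of real systems of order at most $\nu$ with $\operatorname{spec}(A)\subseteq K$. We write
$$Y_{\rm past}=(y_{-r},\dots,y_{-1}),\qquad Y_{\rm fut}=(y_0,y_1,\dots)\in\ell^2.$$
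Finite horizons are treated after Theorem 1.

A library of $N$ templates is a pair of real matrices $H_p,H_f$ with $N$ columns, lying in $\mathbb R^{rp}$ and $\ell^2$ respectively. A *machine* consists of a library and an arbitrary map $Y_{\rm past}\mapsto\hat g\in\mathbb R^N$, called the encoder. It returns $\widehat Y_{\rm fut}=H_f\hat g$. The machine is *linear* if its encoder is linear. The *least-squares machine* of [1] uses $\hat g=H_p^\dagger Y_{\rm past}$.

A machine is *$\epsilon$-accurate* on $\mathcal F_\nu$ if
$$\|\widehat Y_{\rm fut}-Y_{\rm fut}\|\le\epsilon\|Y_{\rm fut}\|\qquad\text{for every trajectory in }\mathcal F_\nu.\tag{1}$$
Predicting zero gives $\epsilon=1$, so the decay of the signal alone earns no accuracy.

**Problem 1.** Given $K$, $\nu$ and $\epsilon$, find the smallest $N$ and $r$ for which an $\epsilon$-accurate least-squares machine exists.

### B. Basic notions

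The letter $c$ denotes positive constants that may change between occurrences.

*1) Transforms.* We identify a trajectory with $F(z)=C(zI-A)^{-1}x$. Then
$$F(z)=\sum_{t\ge0}y_tz^{-t-1}\quad(|z|\ge1),\qquad F(z)=-\sum_{k\ge1}y_{-k}z^{k-1}\quad(z\text{ near }0).\tag{2}$$
We use (2) to define the past and future of any strictly proper rational function with poles in $\mathbb D\setminus\{0\}$. Unmarked norms and inner products of functions are those of $L^2(\mathbb T)$ with normalized measure. Thus $\|F\|=\|Y_{\rm fut}\|$, and
$$|F(z)|\le\|F\|\,(|z|^2-1)^{-1/2}\qquad(|z|>1).\tag{3}$$

Call a finite Blaschke product $B$ *admissible* if it has real coefficients, degree at most $\nu$ and zeros in $K$. Let $\mathcal Y_B$ be the complex space of strictly proper rational functions whose poles, with multiplicity, are among the zeros of $B$.

Every channel of a trajectory in $\mathcal F_\nu$ belongs to some admissible $\mathcal Y_B$. Conversely, a real element of $\mathcal Y_B$ placed in one channel belongs to $\mathcal F_\nu$. By separating real and imaginary parts, relative error bounds for real linear maps extend to all of $\mathcal Y_B$. So do bounds on the distance from a real subspace, after complexifying that subspace.

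*2) Growth of trajectories.* For $\lambda\in K$ set
$$\beta_\lambda(z)=\frac{(z-\lambda)(z-\bar\lambda)}{(1-\bar\lambda z)(1-\lambda z)},\qquad \phi_\lambda=-\tfrac12\log|\beta_\lambda|.$$
Define $\phi=\max_{\lambda\in K}\phi_\lambda$ on $\Omega\cap\mathbb D$. Set $\phi=0$ on $|z|\ge1$ and $\phi=+\infty$ outside $\Omega$. Then $\phi:\widehat{\mathbb C}\to[0,\infty]$ is continuous, positive in $\mathbb D$ and subharmonic in $\Omega$.

The quotient $\phi_\lambda(z)/\log(1/|z|)$ extends to a positive continuous function on $K\times\{\rho<|z|\le1\}$. Its value at $\zeta\in\mathbb T$ is
$$\tau_\lambda(\zeta)=\frac{1-|\lambda|^2}{2}\left(\frac1{|\zeta-\lambda|^2}+\frac1{|\zeta-\bar\lambda|^2}\right).\tag{4}$$

**Lemma 1 (Growth).** If $B$ is admissible and $F\in\mathcal Y_B$, then $|F|\le\sqrt{\kappa\nu}\,\|F\|\,e^{\nu\phi}$ in $\Omega$.

*Proof.* Let $\lambda_j$ be the zeros of $B$. The Takenaka–Malmquist functions
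$$\frac{\sqrt{1-|\lambda_j|^2}}{z-\lambda_j}\prod_{i<j}\frac{1-\bar\lambda_iz}{z-\lambda_i}$$
form an orthonormal basis of $\mathcal Y_B$ and are bounded by $\sqrt\kappa$ on $\mathbb T$. This proves the bound on $\mathbb T$. Apply the maximum principle to $F$ outside the disc and to $BF$ inside. By conjugate symmetry, $-\log|B|=\sum_j\phi_{\lambda_j}\le\nu\phi$ in $\Omega\cap\mathbb D$. ∎

*3) Subharmonic functions.* We exclude the constant $-\infty$ and write $\mu_v=\Delta v/2\pi$ for the Riesz measure of $v$. We use the following standard results; see [16, Theorem 4.1.9] and [17].

**Fact 1.**

(a) A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function.

(b) If subharmonic functions $v_k$ converge in $L^1_{\rm loc}$ to a subharmonic $v$, then $\limsup\max_E(v_k-\psi)\le\max_E(v-\psi)$ for every compact $E$ and continuous $\psi$.

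(c) If $v$ is subharmonic in $\Omega$, then $\max_{|z|=s}v$ is continuous for $s>\rho$.

(d) If also $v=0$ on $|z|\ge1$, its mean on $|z|=s$, for $\rho<s<1$, is at least $\mu_v(\mathbb T)\log(1/s)$. The mean divided by $\log(1/s)$ tends to $\mu_v(\mathbb T)$ as $s\uparrow1$.

## III. Out-of-library prediction with a given library

Every machine has error at least $\operatorname{dist}(Y_{\rm fut},\operatorname{Im}H_f)$. For a library of stable prototypes, this value can be approached on each individual trajectory.

**Proposition 1 (Error versus distance).** Suppose all templates satisfy the recurrence of a real monic polynomial $q$ of degree $n$ with zeros in $|z|\le\rho'<1$. There are constants $c$ and $\vartheta<1$, depending only on $K$ and $\rho'$, with the following property. For every $r\ge n$ there is a matrix $W$ such that, for all $\nu\ge1$ and all trajectories in $\mathcal F_\nu$, each minimizer $\hat g$ of $\|W(Y_{\rm past}-H_pg)\|$ satisfies
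$$\|H_f\hat g-Y_{\rm fut}\|\le(1+c^{\nu+n}\vartheta^r)\operatorname{dist}(Y_{\rm fut},\operatorname{Im}H_f).$$

*Proof.* The set $\Omega\cap\mathbb D$ is connected and contains $0$. Runge's theorem gives a real polynomial $P$, of degree $d$, with $|P(1/z)-1|<1/3$ on $|z|\ge1$ and $|P(1/z)|<1/3$ outside $\Omega$. Choose a cycle $\Sigma\subset(\Omega\cap\mathbb D)\setminus\{0\}$ on which $|P(1/z)|\le1/3$, winding once around each point of $K$ and not around $0$.

Put $k=\lfloor(r-n)/d\rfloor$ and
$$\pi(z)=z^{-n}q(z)P(1/z)^k=\sum_{j=0}^r\pi_jz^{-j}.$$
On $|z|\ge1$, including $\infty$, we have $|\pi|\ge(1-\rho')^n(2/3)^k$. Let $\mathcal L$ continue a past window by the recurrence $\sum_j\pi_jy_{t-j}=0$, $t\ge0$. It maps into $\ell^2$, and $\mathcal LH_p=H_f$.

Take $W=(\mathcal L^*\mathcal L)^{1/2}$. Then $H_f\hat g$ is the orthogonal projection of $\mathcal LY_{\rm past}$ onto $\operatorname{Im}H_f$. If $D$ denotes the distance in the statement, the error is therefore at most $D+\|e\|$, where $e=Y_{\rm fut}-\mathcal LY_{\rm past}$.

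Let $F_0$ be the transform of the nearest library future. The transform of $e$, multiplied by $\pi$, has coefficients
$$\sum_j\pi_jy_{t-j}=\frac1{2\pi i}\oint_\Sigma\pi(z)z^t\bigl(F(z)-F_0(z)\bigr)\,dz,\qquad t\ge0.$$
Here $F_0$ contributes nothing, because $qF_0$ is a polynomial.

Let $B$ be the Blaschke product whose zeros are the eigenvalues of the target. The function $qB(F-F_0)$ is holomorphic on $\overline{\mathbb D}$ and has norm at most $2^nD$. Hence $|\pi(F-F_0)|\le c^{\nu+n}3^{-k}D$ on $\Sigma$. Since $\Sigma$ is compact in $\mathbb D$, summing over $t$ and dividing by $\pi$ on $\mathbb T$ gives $\|e\|\le c^{\nu+n}2^{-k}D$. Take $\vartheta=2^{-1/d}$. ∎

**Exact prediction as a special case.** For $p=1$, one may take $n$ to be the observability index of the aggregate system of [1]. Under the hypotheses of [1, Proposition 2] the distance is zero. For stable prototypes and a stable invertible target, Proposition 1 thus gives exact prediction with the same window. It also covers Jordan blocks, several outputs and positive distance.

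## IV. Optimal number of templates and window length

### A. Two extremal quantities

For $a,b\ge0$, let $\mathcal U(a,b)$ be the set of subharmonic functions $v$ on $\Omega$ with $v\le a\phi+b$. Define
$$\Phi(a,b)=\sup\{\mu_v(\mathbb T):\ v\in\mathcal U(a,b),\ v=0\text{ on }|z|\ge1\},\tag{5}$$
$$\Psi(a,b)=\sup\{\mu_v(\{0\}):\ v\in\mathcal U(a,b),\ \max_{\mathbb T}v\ge0\}.\tag{6}$$
We call the functions $v$ in these sets *competitors*.

**Lemma 2 (Regularity).** Both $\Phi$ and $\Psi$ are finite, nondecreasing, positively homogeneous of degree one and continuous on $[0,\infty)^2$.

*Proof.* Monotonicity and homogeneity are immediate. Together they give lower semicontinuity.

Let $(a_k,b_k)\to(a,b)$, and let $v_k$ be competitors for $(a_k,b_k)$. They are locally uniformly bounded above, and $\max_{\mathbb T}v_k\ge0$. By Fact 1(a,b), a subsequence converges to some $v\in\mathcal U(a,b)$ with $\max_{\mathbb T}v\ge0$. In case (5), $v=0$ on $|z|>1$, and hence on $\mathbb T$ by upper semicontinuity and Fact 1(c). So $v$ is a competitor.

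The Riesz measures converge vaguely, which gives $\limsup\mu_{v_k}(E)\le\mu_v(E)<\infty$ for compact $E\subset\Omega$. This proves finiteness and upper semicontinuity. ∎

### B. Main result

**Theorem 1 (Asymptotically minimal machines).** Let Assumption 1 hold, and fix $p\ge1$ and $\eta>0$. There is $\epsilon_0>0$ such that the following hold for all $\nu\ge2$ and $0<\epsilon\le\epsilon_0$, with $L=\log(1/\epsilon)$ and $M=\nu+L$.

(i) Some least-squares machine is $\epsilon$-accurate on $\mathcal F_\nu$ and has
$$N\le p\,\Phi(\nu,L)+\eta M,\qquad r\le\Psi(\nu,L)+\eta M.$$

(ii) Every $\epsilon$-accurate machine, with any window and any encoder, has $N\ge p\,\Phi(\nu,L)-\eta M$.

(iii) Every $\epsilon$-accurate linear machine, with any number of templates, has $r\ge\Psi(\nu,L)-\eta M$.

The proof occupies Sections V and VI. We first discuss the statement.

**Boundary values.** For $b=0$, the largest competitor in (5) is $a\phi$. Fact 1(d) and (4) give
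$$\Phi(a,0)=\frac a{2\pi}\int_0^{2\pi}\max_{\lambda\in K}\tau_\lambda(e^{i\omega})\,d\omega\ \ge a.\tag{7}$$
This is a density count in the spirit of Landau [18]. If $K$ has positive logarithmic capacity, the maximum principle gives
$$\Phi(0,b)=b\operatorname{cap}(K,\mathbb T),\qquad\Psi(0,b)=\frac b{\min_{\mathbb T}G_\Omega(\cdot,0)}.\tag{8}$$
Here $G_\Omega$ is the Green function, and the condenser capacity is normalized to be $1/\log(1/s)$ for the annulus $s<|z|<1$. The values (8) are the classical fixed-order rates.

**Size of the remainder.** The predictions of a linear machine span at most $pr$ dimensions, so (i) and (ii) imply $\Psi\ge\Phi$. If $K$ has positive capacity, (7) and (8) then show that both quantities are comparable to $\nu+L$. In that case Theorem 1 determines both resources within a factor $1+o(1)$.

**Finite horizons.** Fix $s\in(\rho,1)$. Lemma 1 and Cauchy's estimate bound the part of the future after time $h$ by $c^\nu s^h\|Y_{\rm fut}\|$. This is at most $\epsilon\|Y_{\rm fut}\|$ once $h\ge c_KM$, for a constant $c_K$. Truncating a machine to such a horizon, or padding it with zeros, at most doubles $\epsilon$. Theorem 1 therefore holds for all these horizons.

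**Role of the assumptions.** Linearity is needed in (iii), since $2\nu$ samples determine a trajectory of $\mathcal F_\nu$. A restriction at the origin is needed too. A linear machine estimates the sample $y_0=1$ of $y_t=\lambda^t$ by $\sum_{k=1}^rc_k\lambda^{-k}$. If $K$ avoids the origin but surrounds it, the maximum principle in $\Omega$ makes this error at least $1$ for some $\lambda\in K$. Then $\epsilon\ge\sqrt{1-\rho^2}$.

**Example 1 (An interval).** Let $p=1$ and $K=[\lambda_1,\lambda_2]\subset(0,1)$. A conformal map onto the upper half-plane sends $K$ to $i[s_1,s_2]$, where $s_j=(1+\lambda_j)/(1-\lambda_j)$. By conformal invariance of harmonic measure, (7) becomes
$$\Phi(1,0)=\int_{\mathbb R}\max_{s_1\le s\le s_2}\frac{s}{\pi(x^2+s^2)}\,dx=1+\frac1\pi\log\frac{s_2}{s_1}.$$
The substitution $z\mapsto1/z$ in (8) gives
$$\frac1{\Psi(0,1)}=\operatorname{arcosh}\frac{\lambda_1+\lambda_2-2\lambda_1\lambda_2}{\lambda_2-\lambda_1}.$$
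For $K=[0.1,0.9]$, no finite library is exact. Nevertheless, about $1.87\,\nu$ templates are necessary and sufficient when $1\ll L\ll\nu$. When $\nu\ll L$, the shortest linear window is about $4.48\,L$.

**Example 2 (Order and accuracy interact).** Let $p=1$ and $K=\{\lambda_1,\lambda_2\}\subset(0,1)$. Exact prediction on $\mathcal F_\nu$ takes $2\nu$ templates. Here $\Phi(0,1)=0$, and $\Phi(1,0)<2$ by (7).

If $L\ge\nu\max_{\mathbb D}\min(\phi_{\lambda_1},\phi_{\lambda_2})$, then $\nu(\phi_{\lambda_1}+\phi_{\lambda_2})$, extended by zero, is a competitor with mass $2\nu$ on $\mathbb T$. At this accuracy, approximate prediction costs asymptotically as much as exact prediction. In particular, $\Phi$ is not the sum of its two boundary values.

### C. Reduction to sequences

If a part of Theorem 1 failed, it would fail along a sequence with
$$\epsilon\to0,\qquad(\nu/M,\ L/M)\to(a,b),\qquad a+b=1.\tag{9}$$
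Along this sequence $M\to\infty$. By Lemma 2, $\Phi(\nu,L)/M\to\Phi(a,b)$, and likewise for $\Psi$. In the next two sections we work along such a sequence and suppress its index.

## V. Construction of the machine

Fix $a'>a$ and $b'>b$. Let $X$ be the space of real strictly proper rational functions with poles in $K$ for which
$$\|F\|_X=\sup_\Omega|F|e^{-Ma'\phi}$$
is finite. For large $M$, Lemma 1 gives $\|F\|_X\le\sqrt{\kappa\nu}\|F\|$ for every channel of every target.

**Lemma 3 (Two determining sets of measurements).** For $F\in X$, the inequality
$$\max_{\mathbb T}|F|\le e^{-Mb'}\|F\|_X\tag{10}$$
holds in each of the following cases.

(i) The past of $F$ vanishes on a window of length $r=\lfloor M\Psi(a',b')\rfloor+1$.

(ii) $F$ is annihilated by $n$ suitably chosen continuous real functionals, independent of $F$, where $n\le M\Phi(a',b')+O(1)$.

*Proof.* Suppose (10) fails, and normalize so that $\max_{\mathbb T}|F|=1$. Then $v=M^{-1}\log|F|$ belongs to $\mathcal U(a',b')$, has maximum $0$ on $\mathbb T$, and is nonpositive on $|z|\ge1$.

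(i) By (2), $\mu_v(\{0\})\ge r/M>\Psi(a',b')$. This contradicts (6).

(ii) Let $u$ be the supremum of all members of $\mathcal U(a',b')$ that are nonpositive on $|z|\ge1$. Then $u\ge\max(v,0)$. By the maximum principle, all these members are at most $c\log(1/|z|)$ in a fixed inner collar of $\mathbb T$. The upper semicontinuous regularization of $u$ therefore belongs to the same class and equals $u$. In particular, $u$ is a competitor in (5).

In a thinner collar we have $c\log(1/|z|)<b'$. Poisson modification on a disc in this collar preserves the class, so $u$ is harmonic there. Its odd reflection across $\mathbb T$ has the form
$$\mu_u(\mathbb T)\log(1/|z|)+\operatorname{Re}h(z),$$
with $h$ holomorphic near some annulus $s\le|z|\le1/s$. The coefficient of the logarithm is given by Fact 1(d). By symmetry we may take $h(\bar z)=\overline{h(z)}$.

Choose an integer $n_0$ with $s^{n_0}\le1/25$, and put
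$$n=\lceil M\mu_u(\mathbb T)\rceil+n_0,\qquad Z(z)=z^{-n}e^{Mh(z)}.$$
Then $|Z|\ge25e^{Mu}\ge25$ on the inner circle, $|Z|=1$ on $\mathbb T$, and $|Z|\le1/25$ on the outer circle. By the argument principle, $Z-1$ has $n$ zeros in the annulus. They are symmetric under conjugation. Vanishing at them, with multiplicity, therefore amounts to $n$ continuous real conditions on $F$.

Under these conditions, $F/(Z-1)$ is holomorphic in the annulus. It is bounded by $2/25$ on the inner circle and by $2$ on the outer one. The three-circles theorem bounds it by $2/5$ on $\mathbb T$. Hence $\max_{\mathbb T}|F|\le4/5$, a contradiction. ∎

*Proof of Theorem 1(i).* Let $\mathcal J:X\to\mathbb R^k$ be either measurement map of Lemma 3. By Auerbach's lemma, the finite-dimensional space $X/\ker\mathcal J$ has a basis of unit vectors whose coordinate functionals have norm one. Lift these vectors to elements of $X$ of norm at most $2$. This gives a linear map $\mathcal R:\mathbb R^k\to X$ such that $F-\mathcal R\mathcal JF$ lies in $\ker\mathcal J$ and has $X$-norm at most $(1+2k)\|F\|_X$. By (10), every target channel satisfies
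$$\|F-\mathcal R\mathcal JF\|\le(1+2k)\sqrt{\kappa\nu}\,e^{-Mb'}\|F\|\le\tfrac\epsilon2\|F\|$$
for large $M$, because $k=O(M)$ and $b'>b$.

Lemma 3(i) thus yields a linear predictor $\mathcal L_0$ with window $r$ and relative error $\epsilon/2$. Lemma 3(ii) yields a subspace $V$ of dimension at most $n$ within relative distance $\epsilon/2$ of every target channel. Let $\Pi_V$ be the orthogonal projector onto $V$. Applying $\Pi_V\mathcal L_0$ to each channel gives a predictor $\mathcal L$ of rank $N\le pn$ that satisfies (1).

Let the columns of $H_p$ be an orthonormal basis of $(\ker\mathcal L)^\perp$, and set $H_f=\mathcal LH_p$. Then $H_fH_p^\dagger=\mathcal L$, so the least-squares machine of this library is $\epsilon$-accurate. By Lemma 2, taking $(a',b')$ close to $(a,b)$ gives the stated bounds. ∎

These templates are synthetic. Each is a finite prefix followed by a trajectory with spectrum in $K$, and is therefore an output of a stable linear system.

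## VI. Necessity of both resources

Fix $\sigma\in(0,1)$ and a competitor $v\in\mathcal U(\sigma a,\sigma b)$. We show that, eventually along (9), every $\epsilon$-accurate machine has
$$N\ge pM\mu_v(\mathbb T)\qquad\text{if }v\text{ competes in (5)},\tag{11}$$
and every $\epsilon$-accurate linear machine has
$$r>M\mu_v(\{0\})\qquad\text{if }v\text{ competes in (6)}.\tag{12}$$
Taking the supremum over $v$ and letting $\sigma\uparrow1$ then proves Theorem 1(ii,iii).

### A. From competitors to rational functions

The following discretization of a Riesz measure is of a standard type.

**Lemma 4 (Rational approximation).** Let $w$ be subharmonic in $\Omega$, let $R>\phi(0)$, and put $U=\{\phi<R+1\}$. There are rational functions $G_M$ without poles in $U$ such that $M^{-1}\log|G_M|\to w$ in $L^1_{\rm loc}(U)$. At each $z\in\{0,\infty\}$, the function $G_M$ vanishes to order greater than $M\mu_w(\{z\})$.

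*Proof.* See Appendix A. ∎

These functions need not be targets: their degree may exceed $\nu$, and their poles may lie outside $K$. The next subsection shows that they can nevertheless be used to test a machine.

### B. A transfer inequality

Fix $R_0>\phi(0)$, so that $D_0=\{\phi\ge R_0\}$ is compact in $\mathbb D\setminus\{0\}$. Let $F$ be strictly proper with poles in $D_0$, and let $f$ be holomorphic near $D_0$. Write $[F,f]$ for the sum of the residues of $Ff$ at the poles of $F$. By (2), $[F,z^t]=y_t$ for all $t\in\mathbb Z$. With $F^\sharp(z)=\sum_{t\ge0}\bar y_tz^t$, we have $[G,F^\sharp]=\langle G,F\rangle$. Define
$$\|f\|_\nu=\sup\{|[G,f]|:\ G\in\mathcal Y_B,\ \|G\|\le1,\ B\text{ admissible}\}.$$

**Lemma 5 (Transfer inequality).** Let $0<\alpha<1$, $\gamma=(1-\alpha)/2$ and $R>R_0+1$. There are $c,\delta>0$ such that the following holds for all large $\nu$. If $F$ is strictly proper, has its poles in $\{\phi>R\}$, and satisfies
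$$|F|\le\Gamma e^{\alpha\nu\phi}\quad\text{on }\overline{\mathbb D}\cap\{\phi\le R\},$$
then every $f$ holomorphic near $D_0$ satisfies
$$|[F,f]|\le c\|f\|_\nu\bigl(\|F\|+\Gamma e^{-\delta\nu}\bigr)+c\,\Gamma\Bigl(\max_{D_0}|f|+\|f\|_\nu\Bigr)e^{\nu(R_0-\gamma(R-1))}.\tag{13}$$

*Proof.* Put $\varepsilon=\|f\|_\nu$ and $m=\lfloor\nu/2\rfloor$. Fix $\theta\in(\alpha+\gamma,1)$, and take $\nu$ so large that $(2m-2)\theta\ge(\alpha+\gamma)\nu$.

*Step 1: interpolants.* For admissible $B$, represent the functional $[\,\cdot\,,f]$ on $\mathcal Y_B$ by an element $G_B\in\mathcal Y_B$, and put $h_B=G_B^\sharp$. This function is holomorphic on $\overline{\mathbb D}$. By the definition of $\varepsilon$ and Lemma 1,
$$\|h_B\|\le\varepsilon,\qquad\max_{\overline{\mathbb D}}|h_B|\le\sqrt{\kappa\nu}\,\varepsilon.\tag{14}$$
Since $f-h_B$ annihilates $\mathcal Y_B$, it vanishes at the zeros of $B$, with multiplicity.

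*Step 2: gluing.* By (4), each ratio $\phi_\lambda/\phi$ extends continuously to $\Omega\cap\overline{\mathbb D}$. At every point of this set, the maximum of the ratios over $\lambda$ is $1$. Hence finitely many relatively open sets
$$U_j=\{\phi_{\lambda_j}/\phi>\theta,\ \phi<R\},\qquad j=1,\dots,J,$$
together with $U_0=\{\phi>R-1\}$, cover $\overline{\mathbb D}$. Take a subordinate smooth partition of unity $\chi_0,\dots,\chi_J$, independent of $\nu$.

Write $\beta_j=\beta_{\lambda_j}$. Set $h_0=f$, $h_j=h_{\beta_j^m}$ for $j\ge1$, and $\tilde f=\sum_j\chi_jh_j$. Near the poles of $F$ we have $\tilde f=f$. Stokes' formula gives
$$[F,f]=\frac1{2\pi i}\oint_{\mathbb T}F\tilde f\,dz-\frac1\pi\sum_{i,j}\int_{\mathbb D}\chi_i\,(\bar\partial\chi_j)\,F\,(h_j-h_i)\,dA.\tag{15}$$
The first term is at most $J\varepsilon\|F\|$ in modulus. It remains to integrate $|E_{ij}|$ over $S_{ij}$ for $i<j$, where $E_{ij}=F(h_j-h_i)$ and $S_{ij}=\operatorname{supp}\chi_i\cap\operatorname{supp}\chi_j$.

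*Step 3: overlaps with $U_0$.* The function $(f-h_j)/\beta_j^m$ is holomorphic near $D_0$, and $|\beta_j|^{-m}\le e^{\nu R_0}$ on $\partial D_0$. By the maximum principle, it is bounded on $D_0$ by $(\max_{D_0}|f|+c\varepsilon)e^{\nu R_0}$. On $S_{0j}\subset D_0$ we have
$$|F\beta_j^m|\le\Gamma e^{-\gamma\nu\phi}\le\Gamma e^{-\gamma\nu(R-1)}.$$
These overlaps contribute the last term of (13).

*Step 4: the other overlaps.* Let $i,j\ge1$. Pass from $\beta_j^m$ to $\beta_i^m$ through the admissible products $B_k=\beta_i^k\beta_j^{m-k}$. The difference $h_{B_{k+1}}-h_{B_k}$ is divisible by $\beta_i^k\beta_j^{m-1-k}$. On $U_i\cap U_j$, this product has modulus at most $e^{-(\alpha+\gamma)\nu\phi}$. The quotient is at most $2\sqrt{\kappa\nu}\,\varepsilon$, by (14) and the maximum principle. Summing over $k$ gives
$$|E_{ij}|\le\Gamma'e^{-\gamma\nu\phi}\quad\text{on }U_i\cap U_j,\qquad\Gamma'=\nu\sqrt{\kappa\nu}\,\varepsilon\Gamma.\tag{16}$$

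Near $\mathbb T$ this estimate gives no decay, so we refine it. By (4), $\phi\ge c_0\log(1/|z|)$ in a collar of $\mathbb T$, for some $c_0>0$. Choose $d\in(0,\gamma c_0/2]$ so small that, whenever $z_0=\zeta e^{-\xi_0}\in S_{ij}$ with $\zeta\in\mathbb T$ and $0<\xi_0<d$, the set
$$\{\zeta e^{-\xi+i\omega}:\ \xi\ge0,\ \xi^2+\omega^2\le d^2\}$$
lies in $U_i\cap U_j$ and in this collar.

On this set, $|E_{ij}|e^{\nu(\xi^2-\omega^2)}$ is the modulus of a holomorphic function. On the side $\xi=0$ it is at most $|E_{ij}|$. On the rest of the boundary, (16) bounds it by
$$\Gamma'e^{\nu(-\gamma c_0\xi+2\xi^2-d^2)}\le\Gamma'e^{-d^2\nu}.$$
Let $\mathcal P$ be the Poisson integral in $\mathbb D$ of the values of $|E_{ij}|$ on $\mathbb T$. The maximum principle gives
$$|E_{ij}(z_0)|\le\mathcal P(z_0)+\Gamma'e^{-d^2\nu}.$$
Moreover, $\int_{\mathbb D}\mathcal P\,dA=\pi\mathcal P(0)\le2\pi\varepsilon\|F\|$.

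On the part of $S_{ij}$ with $|z|\le e^{-d}$, the function $\phi$ has a positive lower bound, so (16) already decays exponentially. Altogether,
$$\int_{S_{ij}}|E_{ij}|\,dA\le c\,\varepsilon\bigl(\|F\|+\Gamma e^{-\delta\nu}\bigr)$$
for some $\delta>0$. Substitution in (15) proves (13). ∎

The coefficient of $\|f\|_\nu\|F\|$ in (13) does not grow with $\nu$. This is why Theorem 1 allows $\epsilon$ to tend to zero arbitrarily slowly.

### C. Proof of (11) and (12) when $a>0$

Here $\nu\sim aM$.

*Step 1: an impossible configuration.* Given $c_1>0$, there is $R$ for which no infinite subsequence admits pairs $(F,f)$ with both of the following properties.

(A) $F$ is strictly proper, has its poles in $\{\phi>R\}$, and has $\|F\|=1$. Uniformly on $\overline{\mathbb D}\cap\{\phi\le R\}$,
$$\log|F|\le\sigma M(a\phi+b)+o(M).$$

(B) $[F,f]=1$, $\ \|f\|_\nu\le\sqrt p\,\epsilon$, and $\max_{D_0}|f|\le e^{c_1\nu}$.

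Indeed, Lemma 5 applies with any fixed $\alpha\in(\sigma,1)$ and $\Gamma=e^{\sigma bM+o(M)}$. Since $\epsilon\to0$ and $\epsilon\Gamma\le e^{o(M)}$, the first term of (13) tends to zero. The second does too if $\gamma(R-1)>R_0+c_1+b/a$. This contradicts $[F,f]=1$.

In Steps 2 and 3, the constant $c_1$ will not depend on $R$. We may therefore take $R$ as above.

*Step 2: the number of templates.* Let $v$ compete in (5), and let $\mu$ be the restriction of $\mu_v$ to $\mathbb T$. Suppose $N<pM\mu(\mathbb T)$ along a subsequence. Put
$$\psi(z)=\int\log|z-\zeta|\,d\mu(\zeta).$$
The function $v-\psi$ agrees almost everywhere with a subharmonic function on $\Omega$ that has mass $\mu(\mathbb T)$ at $\infty$. Let $G_M$ be given by Lemma 4 for this function. The space
$$\mathcal E=\{G_MP:\ P\text{ a polynomial of degree at most }M\mu(\mathbb T)\}$$
consists of strictly proper functions and has dimension greater than $M\mu(\mathbb T)$.

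Hence $\mathcal E^p$ contains a nonzero vector orthogonal to all columns of $H_f$. Scale it so that its largest component $F=G_MP_M$ has norm one, and set $f=F^\sharp$. By (1), each $G$ in an admissible $\mathcal Y_B$, placed in that channel, is within $\epsilon\|G\|$ of the complex span of $H_f$. Thus $|\langle G,F\rangle|\le\sqrt p\,\epsilon\|G\|$. Also $[F,f]=1$, and $|f(z)|\le(1-|z|^2)^{-1/2}$ in $\mathbb D$. So (B) holds.

To check (A), put $w_M=M^{-1}\log|P_M|$. By (3), locally in $1<|z|<\infty$,
$$w_M\le o(1)-M^{-1}\log|G_M|,$$
and the right side tends to $\psi$ in $L^1_{\rm loc}$. The submean inequality and the maximum principle show that the $w_M$ are locally uniformly bounded above in $\mathbb C$. If they tend to $-\infty$, then (A) follows from Fact 1(b) applied to $G_M$.

Otherwise a subsequence converges to a subharmonic $w$, with $w\le\psi$ on $|z|>1$. For $|z|<1<s$, the maximum principle on the disc of radius $s$ gives
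$$w(z)\le\int\log|s-\bar\zeta z/s|\,d\mu(\zeta).$$
The right side tends to $\psi(z)$ as $s\downarrow1$, so $w\le\psi$ in $\mathbb D$ as well. The limit of $M^{-1}\log|F|$ is therefore $w+v-\psi\le v\le\sigma(a\phi+b)$ almost everywhere. Fact 1(b) gives (A). This contradicts Step 1 and proves (11).

*Step 3: the window.* Let $v$ compete in (6), and suppose a linear machine has $r\le M\mu_v(\{0\})$ along a subsequence. Restrict its input and output to one channel. This gives a scalar linear predictor $\mathcal L$ of relative error at most $\epsilon$.

Apply Lemma 4 to $v$, and put $F=G_M/\|G_M\|$. By Fact 1(c), $\sup_{|z|>1}v\ge0$. Together with (3), this gives $\log\|G_M\|\ge-o(M)$. Now (A) follows from Fact 1(b). Moreover, the past window of $F$ is zero.

There is a function $P(z)=\sum_{k=1}^rp_kz^{-k}$ with $\langle\mathcal LG_{\rm past},F\rangle=[G,P]$ for all $G$. Put $f=F^\sharp-P$. Then
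$$[G,f]=\langle G-\mathcal LG_{\rm past},F\rangle,$$
so $\|f\|_\nu\le\epsilon$ and $[F,f]=1$. It remains to bound $P$ on $D_0$.

For $\lambda\in K$, let $m_\lambda$ be its largest multiplicity in an admissible product, attained by $B_\lambda$. Thus $m_\lambda=\nu$ for real $\lambda$, and $m_\lambda=\lfloor\nu/2\rfloor$ otherwise. If $K$ is finite, take $K_0=K$. If not, use $r=O(\nu)$ to choose a fixed finite $K_0\subset K$ with $\sum_{K_0}m_\lambda\ge r$. Set
$$Q(z)=\prod_{\lambda\in K_0}(1-\lambda/z)^{m_\lambda}.$$

We may assume $\deg P\le\deg Q$, as polynomials in $1/z$. This is automatic for infinite $K$. For finite $K$, replace $P$ by its remainder modulo $Q/z$, which changes neither $\|f\|_\nu$ nor $[F,f]$.

Now $P/Q$ vanishes at $\infty$ and has poles only in $K_0$, so it is the sum of its principal parts. With $h_{B_\lambda}$ as in (14), the principal part at $\lambda$ equals that of $(F^\sharp-h_{B_\lambda})/Q$. The latter function is at most $c^\nu$ on a small fixed circle around $\lambda$. Cauchy's formula gives $|P/Q|\le c^\nu$, and hence $|P|\le c^\nu$, on a small fixed circle around $0$.

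By the maximum principle, the bound on $P$ holds outside that circle, and so on $D_0$. The constant depends only on $K_0$ and $D_0$. Thus (B) holds, which contradicts Step 1 and proves (12). ∎

### D. Proof of (11) and (12) when $a=0$

Now $L\sim M$ and $v\le\sigma$. It suffices to test the sequences $y_t=\lambda^t$, $\lambda\in K$, whose real and imaginary parts have order at most $2$. The two arguments are those of Fisher and Micchelli [5] and of Bernstein and Walsh [7].

*Number of templates.* Put $n=\lfloor N/p\rfloor$. By the Carathéodory–Fejér theorem [19], each $x\in\mathbb R^{n+1}$ is the vector of initial Taylor coefficients of a unique function $f_x$ of least $H^\infty$ norm. This function is a multiple of a Blaschke product of degree at most $n$.

Uniqueness makes $f_x$ real and odd in $x$. The least norm is a norm of $x$, hence continuous. Uniqueness and Montel's theorem then make $x\mapsto f_x$ weakly continuous into $H^2$.

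Since $N<p(n+1)$, the Borsuk–Ulam theorem gives a nonzero vector $(f_{x_1},\dots,f_{x_p})$ whose coefficient sequence is orthogonal to all columns of $H_f$. Scale it so that its largest component is a Blaschke product $\Theta$. Testing $y_t=\lambda^t$ in that channel gives
$$\max_K|\Theta|\le\sqrt p\,\epsilon\,(1-\rho^2)^{-1/2}\le e^{-\sigma M}$$
for large $M$. By the maximum principle, $Mv+\log|\Theta|\le0$ in $\Omega\cap\mathbb D$. On a circle $|z|=s\in(\rho,1)$, the mean of $\log|\Theta|$ is at least $n\log s$. Fact 1(d) yields $M\mu_v(\mathbb T)\le n$, which proves (11).

*Window.* By Fact 1(c), we can fix a finite $\zeta$ with $|\zeta|>1$ and $v(\zeta)>\sigma-1$. Apply the linear machine to $y_t=\lambda^t$ in one channel, and evaluate the predicted transform at $\zeta$. The result is $P(\lambda)$, for some $P(z)=\sum_{k=1}^rp_kz^{-k}$. By (1) and (3), the function
$$Z(z)=1-(\zeta-z)P(z)$$
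satisfies $|Z|\le c\epsilon$ on $K$. Also $Z(\zeta)=1$, and its only possible pole is at $0$, of order at most $r$.

If $r\le M\mu_v(\{0\})$, then $Mv+\log|Z|$ extends subharmonically across $0$. The maximum principle in $\Omega$ gives $Mv(\zeta)\le\sigma M-L+\log c$, which is false for large $M$. This proves (12) and completes the proof of Theorem 1. ∎

## VII. Conclusions

For noise-free systems with spectrum in a compact stable set that does not enclose the origin, we determined the asymptotic cost of template prediction as $\epsilon\to0$, uniformly in the order. One growth function $\phi$ controls both resources. The number of templates is an extremal Riesz mass on the unit circle, and the window of a linear machine is an extremal Riesz mass at the origin.

Three questions remain. The proof gives no rate for the remainder in Theorem 1. It establishes the existence of optimal templates without providing an efficient way to compute them. Finally, the predictors may have large norm, so the optimal design under measurement noise needs a separate analysis.

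## Appendix A. Proof of Lemma 4

Let $d(z,\zeta)$ be the chordal distance. For a finite measure $\mu$ on the sphere, put $V^\mu(z)=\int\log d(z,\zeta)\,d\mu(\zeta)$.

Let $\mu_0$ be the restriction of $\mu_w$ to $\{\phi\le R+3\}$. On $\{\phi<R+3\}$, the difference $w-V^{\mu_0}$ has a smooth Laplacian, so it agrees almost everywhere with a smooth function $k$. Choose a smooth cutoff $\chi$ supported in that set and equal to $1$ on $\{\phi\le R+2\}$. Put $\tilde w=V^{\mu_0}+\chi k$.

The distribution $\Delta\tilde w/2\pi$ is a finite signed measure of total mass zero, equal to $\mu_w$ on $\{\phi<R+2\}$. Write its Jordan decomposition as $\mu_+-\mu_-$. Then $\mu_-$ is carried by $\{\phi\ge R+2\}$, and
$$\tilde w=V^{\mu_+}-V^{\mu_-}+k_0$$
almost everywhere, for a constant $k_0$.

Approximate $\mu_+$ and $\mu_-$ weakly by $M^{-1}\sum_j\delta_{z_j}$ and $M^{-1}\sum_j\delta_{z'_j}$, with equally many points. Place all $z'_j$ in $\{\phi\ge R+2\}$. Place more than $M\mu_w(\{z\})$ of the $z_j$ at each $z\in\{0,\infty\}$. These requirements can be met by changing $o(M)$ points.

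The expression
$$e^{Mk_0}\prod_j\frac{d(z,z_j)}{d(z,z'_j)}$$
is the modulus of a rational function $G_M$ with the required zeros and poles. The map $\zeta\mapsto\log d(\cdot,\zeta)$ is continuous into $L^1$ of the sphere. Weak convergence of the measures therefore gives $M^{-1}\log|G_M|\to\tilde w$ in $L^1$. Since $\tilde w=w$ almost everywhere on $U$, the lemma follows. ∎
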